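# On Near-Optimal Hilbertian Embeddings for Distributional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for distributional inputs map each distribution into a Hilbert space and estimate its image from a bag of $M$ samples. Existing theory takes this embedding as given. We ask how good it can be. Fix the integral probability metric of a uniformly bounded class of test functions, and let $\Gamma(n)$ be the largest $\gamma_2$ factorization norm of the class on $n$ points. We prove that every Hilbertian embedding dominating this metric has worst-case estimation error at least of order $\Gamma(\sqrt M)/\sqrt M$. If the class and its domain have discretizations of polynomial size, one nonlinear embedding attains this bound for all $M$, up to logarithmic factors. Its rate is then never worse than $M^{-1/4}$, again up to logarithms. Kernel mean embeddings cannot separate all pairs of distributions from their sampling error at distances below order $\Gamma(M)/\sqrt M$. For the ReLU network distance on the unit ball in dimension $d\ge4$, the optimal rate is $M^{-1/4-3/(4d)}$ up to logarithms, whereas kernel mean and sliced 2-Wasserstein embeddings are limited to $M^{-3/(2d)}$. The results are statistical, and we do not claim that the construction is computationally efficient.

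## 1. Introduction

In learning with distributional inputs, each training example is a probability distribution $Q$ with a label, and $Q$ is observed only through a bag of $M$ independent draws. One may think of a blood sample, observed through measurements on $M$ of its cells and labelled with a diagnosis. The kernel approach chooses a map $\Pi$ from distributions into a Hilbert space, estimates $\Pi Q$ from the bag, and trains a kernel machine on the estimates. The usual choices of $\Pi$ are kernel mean embeddings (KMEs) (Szabó et al., 2016) and sliced Wasserstein (SW) embeddings (Meunier et al., 2022).

Fiedler et al. (2024) proved oracle inequalities and stability bounds for an arbitrary Hilbertian embedding, in which the second sampling stage enters through a bound on the estimation error of $\Pi Q$. Bachoc et al. (2023) and Fiedler (2026) also work with abstract embeddings. As Fiedler et al. point out, their bounds leave open which embedding one should use. Two requirements compete. The embedding must keep apart distributions that differ in a relevant way, and it must move little when $Q$ is replaced by a bag. For example, a diagnosis may depend on the distribution of one unknown linear combination of many measurements. Such differences are captured by the max-sliced Wasserstein distance or by a neural network distance (Arora et al., 2017), which do not come with a Hilbert space geometry.

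Estimation rates are known for particular embeddings (Tolstikhin et al., 2017; Meunier et al., 2022; Bachoc et al., 2023). It is also known that linear methods approximate network classes poorly in high dimension (Barron, 1993), and that fixed-kernel metrics can be much weaker than network distances (Domingo-Enrich & Mroueh, 2021). These results concern given embeddings or linear ones. We are not aware of a determination of the best rate over *all* Hilbertian embeddings.

**Contributions** Let $D$ be the integral probability metric of a uniformly bounded class $\mathcal F$. We show that the trade-off is governed by one function $\Gamma(n)$, the factorization norm of $\mathcal F$ on its worst $n$ points.

First, for every Hilbertian embedding there are distributions at distance of order at least $\Gamma(\sqrt M)/\sqrt M$ whose images differ by at most four times the worst-case estimation error. Second, if $\mathcal F$ has discretizations of polynomial size, we construct one embedding that dominates $D$ and has estimation error of this order, up to logarithms, for every $M$. Third, for KMEs the lower bound rises to $\Gamma(M)/\sqrt M$, whatever the kernel. On the Euclidean ball the same holds for the sliced 2-Wasserstein embedding, up to a factor of the dimension. Fourth, we compute $\Gamma$ for the ReLU network distance in dimension $d\ge4$. There the established embeddings suffer from a curse of dimensionality and the new one does not. We also translate these results into bag sizes for a risk bound for support vector machines (SVMs).

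Several of our tools come from differential privacy. Factorization norms and restrictions to few points describe the error of private query release (Nikolov et al., 2013; Edmonds et al., 2020), and our construction uses randomized multiplicative weights (Hardt & Rothblum, 2010; Hardt et al., 2012). The exponent $1/4$ alone is suggested by combining the latter with the quadratic conversion from privacy to replicability of Bun et al. (2023). What we add is the class-dependent rate, which needs a factorization that is recomputed in every round, and a matching lower bound for arbitrary embeddings.

**Outline** Section 2 fixes the setting. Section 3 states the lower and upper bounds and specializes them. Section 4 treats SVMs, and Section 5 concludes. Proofs that are only sketched in the main text are given in full in the appendix.

## 2. Distributional Learning Setup

**Preliminaries** Let $\mathcal S$ be a separable metric space and $\mathcal M_1(\mathcal S)$ its set of Borel probability measures. We write $Qf=\int f\,\mathrm dQ$, and $K\succeq K'$ if $K-K'$ is positive semidefinite. Throughout, $s_0\in\mathcal S$ is fixed and $\mathcal F$ is a class of measurable real functions with
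$$f(s_0)=0\ \text{ for all }f\in\mathcal F,\qquad \sup_{f\in\mathcal F,\,s\in\mathcal S}|f(s)|=1 .$$
Subtracting constants and rescaling brings any nontrivial uniformly bounded class into this form. Its *integral probability metric* is
$$D(Q,Q')=\sup_{f\in\mathcal F}|Qf-Q'f|\le2 .$$

**Two-stage sampling and resolution** A *Hilbertian embedding* is any map $\Pi:\mathcal M_1(\mathcal S)\to\mathcal H$ into a separable real Hilbert space. We call $B>0$ an *error bound for $\Pi$ at bag size $M$* if some measurable $\hat\Pi:\mathcal S^M\to\mathcal H$ satisfies
$$\mathbb E_{S\sim Q^{\otimes M}}\|\hat\Pi S-\Pi Q\|^2\le B^2\qquad\text{for all }Q\in\mathcal M_1(\mathcal S).$$
The *plug-in estimator* is $\hat\Pi S=\Pi\hat Q_M$, where $\hat Q_M$ is the empirical measure of the bag. We define the *resolution*
$$\rho(\Pi,B)=\sup\{D(Q,Q'):\ \|\Pi Q-\Pi Q'\|\le4B\},$$
and let $\rho^*(M)$ be its infimum over all embeddings and all their error bounds at bag size $M$.

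The resolution is the largest discrepancy that the embedding fails to lift above its own sampling error. It does not change when $\Pi$ and $B$ are rescaled together. The factor $4$ arises naturally in Proposition 4.1. We say that $\Pi$ *dominates* $D$ if $\|\Pi Q-\Pi Q'\|\ge D(Q,Q')$ for all $Q,Q'$. In this case $\rho(\Pi,B)\le4B$.

**Factorization profile** For a finite nonempty $A\subseteq\mathcal S$, write $f_A=(f(s))_{s\in A}$. Let $\mathcal K_A$ be the convex set of symmetric matrices $K$ with $K\succeq f_Af_A^\top$ for all $f\in\mathcal F$. These are the kernels on $A$ whose reproducing kernel Hilbert space (RKHS) contains every $f_A$ in its unit ball. For real $t\ge1$ define
$$\gamma(A)^2=\inf_{K\in\mathcal K_A}\max_{s\in A}K_{ss},\qquad \Gamma(t)=\sup_{|A|\le t}\gamma(A).$$
Thus $\gamma(A)$ is the $\gamma_2$ norm of the matrix $(f(s))_{f\in\mathcal F,s\in A}$. The function $\Gamma$ is nondecreasing, and $1\le\Gamma(t)\le\sqrt t$ by Lemma A.1.

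**Discretization** For $\delta\in(0,1]$, let $\Lambda(\delta)$ be the least integer $\Lambda\ge1$ with the following property, or $\infty$ if there is none. There are a measurable $T:\mathcal S\to\mathcal S$ taking at most $e^\Lambda$ values and a subclass $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\le e^\Lambda$, such that every $f\in\mathcal F$ satisfies $\|f-f'\circ T\|_\infty\le\delta$ for some $f'\in\mathcal F'$.

**Assumption 2.1.** There is $a\ge1$ with $\Lambda(\delta)\le a\ln(e/\delta)$ for all $\delta\in(0,1]$.

This holds, for instance, if $\mathcal S\subseteq\mathbb R^d$ is bounded and $\mathcal F$ is indexed by a bounded finite-dimensional parameter, with functions uniformly Lipschitz in input and parameter. Our lower bounds do not need it.

**Special cases: Kernel mean and sliced Wasserstein embeddings** Let $\kappa$ be a bounded measurable kernel on $\mathcal S$ with separable RKHS. Its KME is $\Pi_\kappa Q=\int\kappa(\cdot,s)\,\mathrm dQ(s)$, and the induced distance is denoted by $\mathrm{MMD}_\kappa$. The plug-in estimator gives the error bound $\sup_s\sqrt{\kappa(s,s)/M}$. On $\mathbb R^d$, let $\mathrm{SW}_2^2(Q,Q')$ be the squared 2-Wasserstein distance between the projections of $Q$ and $Q'$ onto $\theta$, averaged over uniformly distributed unit vectors $\theta$. The distance $\mathrm{SW}_2$ is induced by a Hilbertian embedding (Meunier et al., 2022).

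## 3. Bounds on the Resolution

Our first result applies to every embedding. No continuity is required, and the embedding may depend on $M$.

**Theorem 3.1.** *For every $M\in\mathbb N_+$,*
$$\rho^*(M)\ge\frac{\Gamma(\sqrt M)}{52\sqrt M}.$$
*In particular, every error bound at bag size $M$ for an embedding that dominates $D$ is at least $\Gamma(\sqrt M)/(208\sqrt M)$.*

*Proof sketch.* Restrict to distributions on $n\le\sqrt M$ points and $s_0$. The Cramér–Rao inequality bounds the Hilbert–Schmidt norm of the derivative of $Q\mapsto\mathbb E\,\hat\Pi S$. Averaging the squared derivative against a log-concave prior yields one quadratic form that controls all increments of Fisher length up to order $n^{-1/2}$. This form gives an element of $\mathcal K_A$ with weighted trace of order $\rho^2(M+n^2)$. Details are in Appendix B.1. □

*Remark* 3.2. Fiedler et al. (2024) use estimation bounds that hold with high probability. Suppose that $\|\hat\Pi S-\Pi Q\|\le B$ with probability at least $63/64$ for every $Q$. Composing with the feature map of $\exp(-\|x-x'\|^2/(64B^2))$ gives an embedding with error bound $1/4$. Features at distance at most $1$ come from points at distance at most $7B$. Hence the resolution bound of Theorem 3.1 holds in this setting too, with $7B$ in place of $4B$.

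The next result shows that Theorem 3.1 is sharp up to logarithms for every class that satisfies Assumption 2.1.

**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds.*

1. *For every $M\in\mathbb N_+$,*
$$\rho^*(M)\le C\,\Lambda(M^{-1/2})^{3/2}\ln(eM)\,\frac{\Gamma(\sqrt M)}{\sqrt M}.$$
2. *Under Assumption 2.1, there is one embedding $\Pi$ that dominates $D$ and satisfies, for all $M\in\mathbb N_+$ and $Q\in\mathcal M_1(\mathcal S)$,*
$$\big(\mathbb E\|\Pi\hat Q_M-\Pi Q\|^2\big)^{1/2}\le C\,a^{3/2}\ln^3(eM)\,\frac{\Gamma(\sqrt M)}{\sqrt M}\le C\,a^{3/2}\,\frac{\ln^3(eM)}{M^{1/4}} .$$

Thus a nonlinear embedding can behave as if the sample space had only $\sqrt M$ points. Some condition like Assumption 2.1 is needed. The total variation distance on an infinite space also has $\Gamma(t)\le\sqrt t$, but distributions cannot be estimated uniformly in that distance.

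Both parts of the theorem follow from a construction at a single scale.

**Proposition 3.4.** *Let $n\in\mathbb N_+$ with $\Lambda=\Lambda(1/n)<\infty$, and set $\varepsilon_n=270\,\Lambda\ln(en)\,\Gamma(n)/n$. There is an embedding $\Psi_n$ into the unit sphere of a Hilbert space such that, for all $Q,Q'$ and $M$,*
$$\mathbb E\|\Psi_n\hat Q_M-\Psi_nQ\|^2\le\frac{10\Lambda n^2}{M},\tag{1}$$
$$D(Q,Q')>\varepsilon_n\ \Longrightarrow\ \|\Psi_nQ-\Psi_nQ'\|\ge\tfrac12 .\tag{2}$$

*Proof sketch.* We run a randomized experiment on $Q$ for $n$ rounds, and let $\Psi_nQ$ be the square root of the density of its transcript. The experiment maintains a guess $p_t$ of $Q$. In round $t$, every test function is split into an RKHS part and a residual that is small in $L^2(p_t)$. The RKHS parts are observed through a noisy KME. The residuals drive a randomized multiplicative update of $p_t$. No single round is accurate, but the average over the rounds is. The update also contains the squared residuals, so that one regret bound controls both the accuracy and the sensitivity to sampling. Details are in Appendix C. □

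The established embeddings obey a stronger lower bound, with $\Gamma(M)$ in place of $\Gamma(\sqrt M)$. The function $\omega$ below allows composition with the feature map of a Gaussian or any other decreasing radial kernel.

**Theorem 3.5.** *Let $\omega$ be nondecreasing, and let $B$ be an error bound for $\Pi$ at bag size $M$.*

1. *If $\|\Pi Q-\Pi Q'\|=\omega(\mathrm{MMD}_\kappa(Q,Q'))$ for some $\kappa$, which may depend on $M$, then $\rho(\Pi,B)\ge\Gamma(M)/(5\sqrt M)$.*
2. *If $\mathcal S$ is the closed unit ball of $\mathbb R^d$, $s_0=0$, and $\|\Pi Q-\Pi Q'\|=\omega(\mathrm{SW}_2(Q,Q'))$, then $\rho(\Pi,B)\ge\Gamma(M)/(12d\sqrt M)$.*

The proof is in Appendix B.2. At exactly the parametric rate, however, nonlinear embeddings offer nothing new.

**Corollary 3.6.** *Let all $f\in\mathcal F$ be continuous. Then the following are equivalent: (i) $\liminf_{M\to\infty}\sqrt M\rho^*(M)<\infty$; (ii) $\Gamma$ is bounded; (iii) some KME dominates $D$.*

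*Proof.* Theorem 3.1 gives (i)⇒(ii), and the error bound for KMEs gives (iii)⇒(i).

Assume (ii), and let $\mathcal S_0$ be countable and dense. A diagonal argument over finite subsets yields a bounded kernel $K$ on $\mathcal S_0$ whose RKHS contains every restriction $w_f=f|_{\mathcal S_0}$ in its unit ball. Let $H_0$ be the closed span of the $w_f$, and let $\varphi(s)$ be the projection of $K(\cdot,s)$ onto $H_0$. If $\mathcal S_0\ni s_k\to s$, then $\varphi(s_k)$ is bounded and $\langle w_f,\varphi(s_k)\rangle\to f(s)$, so $\varphi(s_k)$ converges weakly. This extends $\varphi$ to a bounded weakly continuous map on $\mathcal S$ with $f=\langle w_f,\varphi(\cdot)\rangle$. It is measurable because $H_0$ is separable. The KME of $\kappa(s,s')=\langle\varphi(s),\varphi(s')\rangle$ dominates $D$. □

We now specialize to the *ReLU network distance*. Here $\mathcal S$ is the closed unit ball of $\mathbb R^d$, $s_0=0$, and $\mathcal F$ consists of the functions
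$$f_{\theta,b}(s)=(\langle\theta,s\rangle-b)_+-(-b)_+,\qquad\|\theta\|=1,\ |b|\le1 .\tag{3}$$
Networks of any width built from these units, with outer weights of $\ell_1$ norm at most one, define the same $D$. Assumption 2.1 holds with $a$ an absolute multiple of $d$.

**Corollary 3.7.** *Consider the ReLU network distance with $d\ge4$. With constants $c_d,C_d>0$ depending only on $d$, the following holds for all $M$.*

1. *Every Hilbertian embedding has resolution at least $c_dM^{-1/4-3/(4d)}$.*
2. *One embedding dominates $D$ and has error bound $C_d\ln^3(eM)\,M^{-1/4-3/(4d)}$. It also has error bound $Cd^{3/2}\ln^3(eM)\,M^{-1/4}$ with an absolute constant $C$.*
3. *Every embedding as in Theorem 3.5 has resolution at least $c_dM^{-3/(2d)}$.*

*Proof.* By Lemma D.1, $\Gamma(n)$ is of order $n^{1/2-3/(2d)}$. Insert this in Theorems 3.1, 3.3 and 3.5. □

The usual contraction argument gives $\mathbb E\,D(\hat Q_M,Q)=O(M^{-1/2})$ for this distance. The slower rate in the first item is therefore the price of Hilbert space geometry.

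**Example 3.8.** Let $W$ be the max-sliced 1-Wasserstein distance on the unit ball, whose test functions are $h(\langle\theta,\cdot\rangle)$ with $h$ 1-Lipschitz and $h(0)=0$. It dominates the ReLU network distance, so items 1 and 3 of Corollary 3.7 apply to $W$.

For an upper bound, let $D'$ be defined by the ramps $\min\{1,M(\langle\theta,s\rangle-b)_+\}$ with $|b|\le1$, minus their values at $0$. Piecewise linear interpolation of $h$ with mesh $1/M$ gives $W\le2D'+2/M$. The ramp class has $\Lambda(M^{-1/2})=O(d\ln(eM))$. By the first part of Theorem 3.3, the optimal resolution for $W$ is $O(d^{3/2}\ln^{5/2}(eM)\,M^{-1/4})$.

## 4. Stability-based Risk Bound

We now relate the resolution to learning. Let $(Q_i,y_i)_{i\le N}$ be i.i.d. from a meta-distribution $P$ with labels in $\{-1,1\}$, and draw bags $S^{(i)}\sim Q_i^{\otimes M}$ independently. Assume that $\Pi$ is measurable, which holds for the embeddings $\Psi_n$. Let $k$ be a continuous kernel on $\mathcal H$ with $k(x,x)\le1$, RKHS $H_k$ and canonical feature map $\Phi_k$. The SVM solution $\hat g$ minimizes
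$$\frac1N\sum_{i=1}^N\big(1-y_ig(\hat\Pi S^{(i)})\big)_++\lambda\|g\|_k^2$$
over $H_k$, and the risk is $\mathcal R(g)=\mathbb E_P(1-yg(\Pi Q))_+$. Note that $\mathcal R(0)=1$. Inequality (4) below is a variant in expectation of the stability bound of Fiedler et al. (2024).

**Proposition 4.1.** *Let $B$ be an error bound for $\Phi_k\circ\Pi$ that is achieved by $\Phi_k\circ\hat\Pi$. For all $\lambda>0$,*
$$\mathbb E\,\mathcal R(\hat g)\le\inf_{g\in H_k}\big(\mathcal R(g)+2\lambda\|g\|_k^2\big)+\frac1{\lambda N}+\frac{B^2}{2\lambda}.\tag{4}$$

1. *If $0\le\varepsilon<\rho(\Phi_k\circ\Pi,B)$, there is a noise-free problem with two oppositely labelled inputs at distance $D>\varepsilon$ for which the right-hand side of (4) is at least $1$, for all $\lambda$ and $N$.*
2. *Let $P$ be supported on $K$ labelled inputs, and let oppositely labelled inputs have distance $D>\varepsilon_n$. Use $\Pi=\Psi_n$ from Proposition 3.4, the plug-in estimator, and $k(x,x')=\exp(-4\ln(2K)\|x-x'\|^2)$. Then, for a suitable $\lambda$,*
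$$\mathbb E\,\mathcal R(\hat g)\le4\sqrt{\frac KN+\frac{40K\ln(2K)\,\Lambda(1/n)\,n^2}{M}} .$$

*Proof.* Let $\mathcal R'$ be the risk with $\hat\Pi S$ in place of $\Pi Q$. The SVM is uniformly stable with constant $1/(\lambda N)$ (Bousquet & Elisseeff, 2002). Hence, for every $g$,
$$\mathbb E\big[\mathcal R'(\hat g)+\lambda\|\hat g\|_k^2\big]\le\mathcal R'(g)+\lambda\|g\|_k^2+1/(\lambda N).$$
Moreover $|\mathcal R(g)-\mathcal R'(g)|\le B\|g\|_k\le\lambda\|g\|_k^2+B^2/(4\lambda)$. Applying this to $\hat g$ and to $g$ proves (4).

For the first item, choose $Q_\pm$ with $D(Q_+,Q_-)>\varepsilon$ whose features have distance at most $4B$. Give them equal mass and labels $\pm1$. Then
$$\mathcal R(g)\ge1-2B\|g\|_k\ge1-2\lambda\|g\|_k^2-B^2/(2\lambda).$$

For the second item, let $x_1,\dots,x_K$ be the embedded inputs. The kernel is positive, and by (2) it is at most $1/(2K)$ on oppositely labelled pairs. So every probability vector $\alpha$ satisfies
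$$\Big\|\sum_j\alpha_jy_j\Phi_k(x_j)\Big\|_k^2\ge\sum_j\alpha_j^2-\frac1{2K}\ge\frac1{2K}.$$
Let $z$ be the element of least norm in the convex hull of the $y_j\Phi_k(x_j)$. Then $g=z/\|z\|_k^2$ has $\mathcal R(g)=0$ and $\|g\|_k^2\le2K$. By (1) we may take $B^2=80\ln(2K)\Lambda(1/n)n^2/M$. Now optimize (4) over $\lambda$. □

Fix $K\ge2$ and $d\ge4$, and consider classes separated by $\varepsilon$ in the ReLU network distance. For large $N$, bags of size $\varepsilon^{-4d/(d+3)}$, up to logarithms, make (4) small. With smaller order than $\varepsilon^{-4d/(d+3)}$, no embedding and no kernel make (4) nontrivial for all such problems. KMEs and the SW embedding with decreasing radial kernels need order $\varepsilon^{-2d/3}$ at least. These necessity statements concern the guarantee (4). They are not lower bounds on the risk of arbitrary learning algorithms.

## 5. Conclusion

For integral probability metrics with discretizations of polynomial size, we determined the best resolution of a Hilbertian embedding up to logarithmic factors. Allowing nonlinear embeddings, as the framework of Fiedler et al. (2024) does, can remove a curse of dimensionality that affects every KME. Hilbert space geometry still has a cost, which is measured by $\Gamma(\sqrt M)$.

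Our construction enumerates a discretization whose size is exponential in $d$ in the examples, and it is open whether an efficient embedding can achieve comparable rates. We have also not determined the optimal logarithmic factors, or the exact exponent in Example 3.8. Finally, our error bounds are uniform over all input distributions, and restricted families may admit faster rates.

## A. Additional Technical Background

**Properties of the factorization profile** The following facts are standard for the $\gamma_2$ norm, cf. Matoušek et al. (2020).

**Lemma A.1.**

1. *For $u\ge t\ge1$ we have $1\le\Gamma(t)\le\sqrt t$ and $\Gamma(u)\le2\sqrt{u/t}\,\Gamma(t)$.*
2. *If $|A|=n$ and $\Sigma=\mathbb E f_Af_A^\top$ for a random $f\in\mathcal F$, then $n(\det\Sigma)^{1/n}\le\gamma(A)^2$.*

*Proof.* The normalization of $\mathcal F$ gives $\Gamma(1)=1$. Suppose that $A$ is the disjoint union of $A_1,\dots,A_m$ and $K_i\in\mathcal K_{A_i}$. By the Cauchy–Schwarz inequality, the block diagonal matrix with blocks $mK_i$ lies in $\mathcal K_A$. So $\Gamma(mn)\le\sqrt m\,\Gamma(n)$ for positive integers $m,n$, which gives the first claim.

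For the second claim, it suffices to consider invertible $K\in\mathcal K_A$, since a small multiple of the identity can be added. Then $f_A^\top K^{-1}f_A\le1$ for all $f$, so $\operatorname{tr}(K^{-1}\Sigma)\le1$. The inequality of arithmetic and geometric means, used twice, gives $n(\det\Sigma)^{1/n}\le(\det K)^{1/n}\le\max_sK_{ss}$. □

**Splitting test functions** The next lemma turns factorizations on small sets into an approximate factorization on a large set. It is related to the decompositions of Nikolov et al. (2013).

**Lemma A.2.** *Let $\mathcal S'\subseteq\mathcal S$ and $\mathcal F'\subseteq\mathcal F$ be finite and nonempty, let $n\in\mathbb N_+$, and set $R=3\Gamma(n)\ln(en)$. For every $p\in\mathcal M_1(\mathcal S')$ there are vectors $\varphi(s)$ and $w_f$ in a Euclidean space such that, with $r_f=f-\langle w_f,\varphi(\cdot)\rangle$,*
$$\|\varphi(s)\|\le1,\qquad\|w_f\|\le R,\qquad|r_f(s)|\le R,\qquad p\,r_f^2\le R^2/n$$
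*for all $s\in\mathcal S'$ and $f\in\mathcal F'$.*

*Proof.* Write $\Gamma=\Gamma(n)$ and $H=\sum_{k\le n}1/k\le\ln(en)$. Call $(\varphi,w)$ a *splitting* if $\max_s\|\varphi(s)\|\le1$, and define its costs by
$$c_f=\frac{\|w_f\|^2}{\Gamma^2H^2}+\frac{n\,p\,r_f^2}{\Gamma^2}.$$

*Average cost.* Fix a probability vector $\nu$ on $\mathcal F'$, and let $v_s=(f(s))_{f}\in L^2(\nu)$. For $k=1,\dots,n$, choose $s_k$ to maximize the distance $\delta_k$ from $v_{s_k}$ to the span of $v_{s_1},\dots,v_{s_{k-1}}$. Stop early if this distance is zero. Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of the chosen vectors, extended by zero outside the support of $\nu$.

The $\delta_k$ are nonincreasing, and the Gram determinant of the first $k$ vectors is $\delta_1^2\cdots\delta_k^2$. Lemma A.1 therefore gives $\delta_k^2\le\Gamma^2/k$. Set
$$\varphi(s)=\frac{\big(\sqrt k\,\langle v_s,e_k\rangle\big)_k}{\Gamma\sqrt H},\qquad w_f=\Gamma\sqrt H\,\big(e_k(f)/\sqrt k\big)_k .$$
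This is a splitting, because
$$\sum_kk\langle v_s,e_k\rangle^2=\sum_j\sum_{k\ge j}\langle v_s,e_k\rangle^2\le\sum_j\delta_j^2\le\Gamma^2H .$$
We have $\sum_f\nu_f\|w_f\|^2\le\Gamma^2H^2$. Moreover $\sum_f\nu_fr_f(s)^2$ is the squared distance from $v_s$ to the final span, which is at most $\Gamma^2/n$. Hence $\sum_f\nu_fc_f\le2$.

*Maximal cost.* Given splittings $(\varphi^i,w^i)$ and convex weights $\alpha_i$, the direct sums $\bigoplus_i\sqrt{\alpha_i}\,\varphi^i$ and $\bigoplus_i\sqrt{\alpha_i}\,w^i_f$ form a splitting with residuals $\sum_i\alpha_ir_f^i$. Its costs are at most $\sum_i\alpha_ic^i_f$. Thus the vectors that coordinatewise dominate some cost vector form a convex set. If this set missed $(-\infty,3)^{\mathcal F'}$, a separating hyperplane would give a probability vector $\nu$ with $\sum_f\nu_fc_f\ge3$ for all splittings. This contradicts the first step.

Some splitting therefore has all $c_f\le3$. It satisfies $\|w_f\|\le\sqrt3\,\Gamma H$, $p\,r_f^2\le3\Gamma^2/n$, and $|r_f|\le1+\sqrt3\,\Gamma H\le R$. □

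## B. Lower Bounds

### B.1. Arbitrary embeddings

Extracting a quadratic form from a nonlinear embedding by averaging goes back to Aharoni et al. (1985). The prior below is the usual one for the van Trees inequality (Gill & Levit, 1995).

*Proof of Theorem 3.1.* Let $\hat\Pi$ achieve the error bound $B$ for $\Pi$, and write $\rho=\rho(\Pi,B)$. Let $A=\{s_1,\dots,s_n\}$ with $n\le\sqrt M$. Since all $f$ vanish at $s_0$, we may assume $s_0\notin A$. By the minimax theorem,
$$\gamma(A)^2=\sup_\mu\inf_{K\in\mathcal K_A}\sum_i\mu_iK_{ii},\tag{5}$$
where $\mu$ ranges over probability vectors. Fix such a $\mu$.

*A parametric family.* Put $a_i=(\mu_i+1/n)/8$ and $h=(32n)^{-1/2}$. Then $\sum_ia_i=1/4$ and $h\le\sqrt{a_i}/2$. For $x\in[-h,h]^n$, let $Q_x$ give mass $a_i+\sqrt{a_i}\,x_i\in[a_i/2,3a_i/2]$ to $s_i$. The remaining mass, which is at least $5/8$, goes to $s_0$. The Fisher information of one draw in direction $v$ is
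$$\sum_i\frac{a_iv_i^2}{Q_x(\{s_i\})}+\frac{(\sum_i\sqrt{a_i}\,v_i)^2}{Q_x(\{s_0\})}\le2\|v\|^2+\tfrac25\|v\|^2\le3\|v\|^2 .$$

The map $F(x)=\mathbb E_{S\sim Q_x^{\otimes M}}\hat\Pi S$ is a polynomial in $x$, and $\|F(x)-\Pi Q_x\|\le B$. For every $e\in\mathcal H$, the Cramér–Rao inequality gives
$$\|\nabla\langle F(x),e\rangle\|^2\le3M\operatorname{Var}\langle\hat\Pi S,e\rangle.$$
Summing over an orthonormal basis yields $\|F'(x)\|_{\mathrm{HS}}^2\le3MB^2$.

*Averaging.* Let $\xi(x)=\prod_ih^{-1}\cos^2(\pi x_i/(2h))$ on the cube, and $\xi=0$ outside. This is a log-concave probability density. Its Fisher information matrix for translations is $(\pi/h)^2I\preceq324nI$. Define
$$G=\int F'(x)^*F'(x)\,\xi(x)\,\mathrm dx,\qquad J=\frac G{2B^2}+324nI .$$
Then $\operatorname{tr}J\le\frac32M+324n^2$.

Let $v^\top Jv\le1$. By the Cauchy–Schwarz inequality,
$$\int|\xi(x+v)-\xi(x)|\,\mathrm dx\le\int|\partial_v\xi|\le18\sqrt n\,\|v\|\le1.$$
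So $m(x)=\min\{\xi(x),\xi(x+v)\}$ has integral at least $1/2$. Log-concavity gives $m(x)\le\xi(x+tv)$ for $t\in[0,1]$. Therefore
$$\int m(x)\|F(x+v)-F(x)\|^2\,\mathrm dx\le\int_0^1\!\!\int\xi(x+tv)\,\|F'(x+tv)v\|^2\,\mathrm dx\,\mathrm dt=v^\top Gv\le2B^2 .$$
Hence there is an $x$ such that $x$ and $x+v$ lie in the cube and $\|F(x+v)-F(x)\|\le2B$. Then $\|\Pi Q_{x+v}-\Pi Q_x\|\le4B$, and for every $f\in\mathcal F$,
$$\Big|\sum_i\sqrt{a_i}\,v_if(s_i)\Big|=|Q_{x+v}f-Q_xf|\le\rho .$$

*Finishing.* Let $\Delta=\operatorname{diag}(\sqrt{a_i})$. By homogeneity, the last display says that $\Delta f_Af_A^\top\Delta\preceq\rho^2J$. So $K=\rho^2\Delta^{-1}J\Delta^{-1}$ lies in $\mathcal K_A$. Since $\mu_i\le8a_i$ and $n^2\le M$,
$$\sum_i\mu_iK_{ii}\le8\rho^2\operatorname{tr}J\le2604\,\rho^2M .$$
By (5), $\gamma(A)\le52\rho\sqrt M$. Taking the supremum over $A$ proves the first claim. The second follows from $\rho\le4B$. □

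### B.2. Kernel mean and sliced Wasserstein embeddings

*Proof of Theorem 3.5.* Write $\rho=\rho(\Pi,B)$ and $\tau=1/(4\sqrt M)$. We start with two observations.

For $s\ne s_0$, let $Q_0$ and $Q_1$ give mass $1/2$ and $1/2+\tau$, respectively, to $s$, and the rest to $s_0$. Then $\mathrm{KL}(Q_1^{\otimes M}\|Q_0^{\otimes M})\le4M\tau^2=1/4$. By Pinsker's inequality, the two product measures have common mass at least $1/2$. Since $\|z-x\|^2+\|z-x'\|^2\ge\|x-x'\|^2/2$, we get $2B^2\ge\|\Pi Q_0-\Pi Q_1\|^2/4$. Thus
$$\|\Pi Q_0-\Pi Q_1\|\le4B.\tag{6}$$

Next, let $A\subseteq\mathcal S\setminus\{s_0\}$ with $|A|\le M$. For a kernel $\kappa$, let $K^0$ be the Gram matrix of the vectors $\kappa(\cdot,s)-\kappa(\cdot,s_0)$, $s\in A$. Suppose that $\mathrm{MMD}_\kappa\le t$ implies $D\le\rho$, for some $t>0$. If $v^\top(K^0/t^2+MI)v\le1$, then $\|v\|_1\le1$. So $\sum_sv_s(\delta_s-\delta_{s_0})$ is a difference of two probability measures, and their MMD is at most $t$. Hence $|f_A^\top v|\le\rho$ for all $f$. This shows $\rho^2(K^0/t^2+MI)\in\mathcal K_A$, and therefore
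$$\gamma(A)^2\le\rho^2\Big(\max_sK^0_{ss}/t^2+M\Big).\tag{7}$$

*Kernel mean embeddings.* Apply (6) with $s\in A$ maximizing $K^0_{ss}$. By monotonicity of $\omega$ we may take $t=\mathrm{MMD}_\kappa(Q_0,Q_1)=\tau\sqrt{K^0_{ss}}$. Then (7) gives $\gamma(A)^2\le17M\rho^2$. If $K^0=0$, all MMDs in the preceding paragraph vanish, and the argument applies without the term $K^0/t^2$.

*Sliced Wasserstein embedding.* Let $\kappa$ have the feature map $s\mapsto\mathbf 1\{\langle\theta,s\rangle\le b\}$, where $\theta$ is uniform on the sphere and $b$ carries Lebesgue measure on $[-1,1]$. Then $K^0_{ss}=\mathbb E|\langle\theta,s\rangle|\le1$. On $[-1,1]$ we have $W_2^2\le2W_1$, and $W_1$ is the $L^1$ distance of the distribution functions. The Cauchy–Schwarz inequality gives $\mathrm{SW}_2^2\le2\sqrt2\,\mathrm{MMD}_\kappa$.

For a unit vector $s$ we have $\mathrm{SW}_2^2(Q_0,Q_1)=\tau/d$. By (6) and monotonicity of $\omega$, we may take $t=\tau/(2\sqrt2\,d)$. Then (7) gives $\gamma(A)^2\le(128d^2+1)M\rho^2$.

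In both cases, the claim follows by taking the supremum over $A$. □

## C. Construction of the Embedding

### C.1. A single scale

*Proof of Proposition 3.4.* Take $T$ and $\mathcal F'$ from the definition of $\Lambda=\Lambda(1/n)$, and let $\mathcal S'$ be the range of $T$. Then
$$D(Q,Q')\le\max_{f\in\mathcal F'}|(Q-Q')(f\circ T)|+2/n.\tag{8}$$
Our embedding depends on $Q$ only through its pushforward along $T$, and pushforwards commute with forming empirical measures. We may thus work with distributions on $\mathcal S'$ until the last step.

Let $R=3\Gamma(n)\ln(en)$. For each $p\in\mathcal M_1(\mathcal S')$, fix a splitting from Lemma A.2 and divide $w_f$ and $r_f$ by $R$. Then
$$f/R=\langle w_f,\varphi\rangle+r_f,\qquad\|\varphi\|\le1,\quad\|w_f\|\le1,\quad|r_f|\le1,\quad p\,r_f^2\le1/n.\tag{9}$$

*The experiment.* Let $p_1$ be uniform on $\mathcal S'$. In round $t=1,\dots,n$, let $(\varphi_t,w_{t,f},r_{t,f})$ be the splitting attached to $p_t$. For $j=(f,\sigma)\in\mathcal F'\times\{-1,1\}$, put
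$$u_{t,j}=\tfrac12\big(\sigma r_{t,f}+r_{t,f}^2\big),\qquad\text{so that }|u_{t,j}|\le|r_{t,f}|\le1 .$$
Given $Q$, the round has three steps.

1. Draw $Z_t=Q\varphi_t+n^{-1/2}\zeta_t$, where $\zeta_t$ is a fresh standard Gaussian vector.
2. Independently, draw $J_t=j$ with probability $q_{t,j}\propto\exp\big(n(Q-p_t)u_{t,j}\big)$.
3. Set $p_{t+1}(s)\propto p_t(s)\exp(u_{t,J_t}(s))$.

The guess $p_t$ is a function of $J_1,\dots,J_{t-1}$ alone. So only finitely many splittings occur, and we pad them with zeros to a common dimension. The transcript $(J_t,Z_t)_{t\le n}$ has a law $L_Q$ with a density with respect to the product of counting and Lebesgue measure. Define $\Psi_nQ$ as the square root of this density. It is a unit vector in a separable $L^2$ space and depends continuously on $Q\in\mathcal M_1(\mathcal S')$. We use the standard inequalities
$$\mathrm{TV}(L_Q,L_{Q'})\le\|\Psi_nQ-\Psi_nQ'\|\le\mathrm{KL}(L_Q\|L_{Q'})^{1/2}.\tag{10}$$

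*Regret.* Write $u=u_{t,J_t}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, (9) gives
$$\mathrm{KL}(Q\|p_t)-\mathrm{KL}(Q\|p_{t+1})=Qu-\ln(p_te^u)\ge(Q-p_t)u-1/n .$$
Summing over $t$ and using $\mathrm{KL}(Q\|p_1)\le\Lambda$, we obtain $\sum_t(Q-p_t)u_{t,J_t}\le\Lambda+1$.

The entropy of $(q_{t,j})_j$ is at most $\ln(2|\mathcal F'|)$, and hence
$$\sum_jq_{t,j}(Q-p_t)u_{t,j}\ge\max_j(Q-p_t)u_{t,j}-\frac{\Lambda+\ln2}n .$$
Define
$$E_t=\max_{f\in\mathcal F'}\big(|(Q-p_t)r_{t,f}|+Qr_{t,f}^2\big).$$
By (9), $E_t\le2\max_j(Q-p_t)u_{t,j}+1/n$. Combining these bounds gives
$$\mathbb E_{L_Q}\sum_{t=1}^nE_t\le2(2\Lambda+1+\ln2)+1\le9\Lambda.\tag{11}$$

*Proof of (1).* If $M<2n$, the right-hand side of (1) exceeds $4$ and there is nothing to prove. Let $M\ge2n$. By the chain rule,
$$\mathrm{KL}(L_Q\|L_{Q'})=\mathbb E_{L_Q}\sum_{t=1}^n\Big[\frac n2\|(Q'-Q)\varphi_t\|^2-n\sum_jq_{t,j}(Q'-Q)u_{t,j}+\ln\sum_jq_{t,j}e^{n(Q'-Q)u_{t,j}}\Big].$$
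Here the transcript and the weights $q_{t,j}$ are generated under $Q$. Put $Q'=\hat Q_M$ and average over the bag with the transcript fixed. The first term has mean at most $n/(2M)$, and the second has mean zero.

For the third term, note that $(n/M)|u_{t,j}-Qu_{t,j}|\le1$. So
$$\mathbb E\,e^{n(\hat Q_M-Q)u_{t,j}}\le\Big(1+\frac{n^2}{M^2}Qu_{t,j}^2\Big)^M\le e^{n^2E_t/M}.$$
By Jensen's inequality, the third term has mean at most $n^2E_t/M$. With (11),
$$\mathbb E\,\mathrm{KL}(L_Q\|L_{\hat Q_M})\le\frac{n^2}{2M}+\frac{9\Lambda n^2}M\le\frac{10\Lambda n^2}M .$$
Now (1) follows from (10).

*Proof of (2).* For $f\in\mathcal F'$ define
$$\hat m_f=\frac1n\sum_{t=1}^n\big(\langle w_{t,f},Z_t\rangle+p_tr_{t,f}\big),$$
which is a function of the transcript alone. The identity in (9) holds in every round, so under $L_Q$,
$$\hat m_f-\frac{Qf}R=n^{-3/2}\sum_t\langle w_{t,f},\zeta_t\rangle-\frac1n\sum_t(Q-p_t)r_{t,f}.$$
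The $\zeta_t$ are independent of $(J_t)_t$. Given $(J_t)_t$, the first term is a centered Gaussian variable with variance at most $n^{-2}$. The expected maximum of its modulus over $f$ is at most $\sqrt{2\ln(2|\mathcal F'|)}/n\le2\Lambda/n$. By (11), the expected maximum for the second term is at most $9\Lambda/n$.

By Markov's inequality, the event
$$\Omega_Q=\Big\{\max_{f\in\mathcal F'}|R\hat m_f-Qf|\le44\Lambda R/n\Big\}$$
has $L_Q$-probability at least $3/4$. If $\max_{f\in\mathcal F'}|Qf-Q'f|>88\Lambda R/n$, then $\Omega_Q$ and $\Omega_{Q'}$ are disjoint, so $\mathrm{TV}(L_Q,L_{Q'})\ge1/2$. Since $88\Lambda R/n+2/n\le\varepsilon_n$, (8) and (10) give (2). □

### C.2. Proof of the general result

*Proof of Theorem 3.3.* Below, $C$ denotes absolute constants.

For the first part, we may assume that $\Lambda=\Lambda(M^{-1/2})$ is finite. Let $n=\lfloor\sqrt{M/(700\Lambda)}\rfloor$. If $n=0$, the claim follows from $D\le2$ and $\Gamma\ge1$. Otherwise $n\le\sqrt M$, so $\Lambda(1/n)\le\Lambda$. By (1), $B=70^{-1/2}$ is an error bound for $\Psi_n$. Since $4B<1/2$, (2) gives $\rho(\Psi_n,B)\le\varepsilon_n$. The claim follows from $n\ge\frac12\sqrt{M/(700\Lambda)}$ and $\Gamma(n)\le\Gamma(\sqrt M)$.

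For the second part, define for integers $j\ge0$
$$\eta_j=270\,a\ln^2(e2^j)\,\Gamma(2^j)\,2^{-j}\ge\varepsilon_{2^j}.$$
Then $\eta_0>2$, $\eta_j\le2\eta_{j+1}$, and $\sum_j\eta_j^2<\infty$. Set
$$\Pi Q=\bigoplus_{j\ge0}4\eta_j\,\Psi_{2^j}Q .$$
If $D(Q,Q')>0$, let $j\ge1$ be the first index with $\eta_j<D(Q,Q')$. By (2),
$$\|\Pi Q-\Pi Q'\|\ge2\eta_j\ge\eta_{j-1}\ge D(Q,Q').$$
So $\Pi$ dominates $D$.

By (1),
$$\mathbb E\|\Pi\hat Q_M-\Pi Q\|^2\le16\sum_{j\ge0}\eta_j^2\min\Big\{4,\ \frac{10a\ln(e2^j)4^j}M\Big\}.$$
There are at most $C\ln(eM)$ indices with $2^j\le\sqrt M$. Each contributes at most $Ca^3\ln^5(eM)\,\Gamma(\sqrt M)^2/M$. For the other indices, Lemma A.1 gives
$$\eta_j^2\le Ca^2\ln^4(e2^j)\,\frac{\Gamma(\sqrt M)^2}{2^j\sqrt M}.$$
These terms sum to at most $Ca^2\ln^4(eM)\,\Gamma(\sqrt M)^2/M$. Taking square roots and using $\Gamma(\sqrt M)\le M^{1/4}$ completes the proof. □

## D. The ReLU Network Distance

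The exponent $3/(2d)$ is familiar from the approximation of zonoids, and the partition argument below follows the idea of Matoušek (1996).

**Lemma D.1.** *For the class (3) with $d\ge4$, and all $n\in\mathbb N_+$,*
$$c_d\,n^{1/2-3/(2d)}\le\Gamma(n)\le C_d\,n^{1/2-3/(2d)}.$$

*Proof.* All constants depend only on $d$. Let $\nu_0$ be the uniform distribution of $(\theta,b)$.

*Lower bound.* Choose $A=\{s_1,\dots,s_n\}$ in the ball of radius $1/2$ such that $0,s_1,\dots,s_n$ have pairwise distances at least $h=cn^{-1/d}\le1/2$. For $v\in\mathbb R^n$ put
$$m=\sum_iv_i(\delta_{s_i}-\delta_0),\qquad g_\theta(b)=\int(\langle\theta,s\rangle-b)_+\,\mathrm dm(s).$$
Then $g_\theta(b)=\sum_iv_if_{\theta,b}(s_i)$ for $|b|\le1$. The distributional second derivative $g_\theta''$ is the projection of $m$ onto $\theta$.

Let $\psi$ be a smooth radial probability density supported in the open ball of radius $1/2$. Put $\psi_h=h^{-d}\psi(\cdot/h)$ and $U=m*\psi_h$. The translates of $\psi_h$ in $U$ have disjoint supports. So $\|U\|_2^2\ge ch^{-d}\|v\|^2$ and $\|\nabla U\|_2\le Ch^{-1}\|U\|_2$. In particular, at least half of the squared $L^2$ norm of the Fourier transform $\hat U$ lies in a ball of radius $C'/h$.

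Let $U_\theta$ be the marginal of $U$ in direction $\theta$. The Fourier slice theorem and polar coordinates give
$$\mathbb E_\theta\|U_\theta\|_2^2=c\int|\hat U(z)|^2\|z\|^{1-d}\,\mathrm dz\ge c'h^{d-1}\|U\|_2^2\ge c''h^{-1}\|v\|^2 .$$
On the other hand, $U_\theta=g_\theta*\chi_h''$, where $\chi_h$ is the one-dimensional marginal of $\psi_h$. The function $U_\theta$ is supported in $[-3/4,3/4]$, and $\chi_h$ in $[-1/4,1/4]$. Young's inequality gives $\|U_\theta\|_2\le Ch^{-2}\|g_\theta\|_{L^2[-1,1]}$.

Together these bounds show $\mathbb E_{\nu_0}f_Af_A^\top\succeq ch^3I$. By Lemma A.1, $\Gamma(n)^2\ge cnh^3$, as claimed.

*Upper bound.* Let $|A|\le n$. By compactness of bounded sets of positive semidefinite matrices, it suffices to bound the $\gamma_2$ norm for finite subclasses of $\mathcal F$. For a finite matrix, this norm is the maximum over probability vectors $\nu,\mu$ of the trace norm of $\big(\sqrt{\nu_f}\,f(s)\sqrt{\mu_s}\big)_{f,s}$ (Lee et al., 2008). Fix $\nu$ and $\mu$, viewing $\nu$ as a distribution of $(\theta,b)$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of this matrix. At most $n$ of them are nonzero, and $\sum_i\sigma_i^2\le1$.

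The sets $T_s=\{(\theta,b):\langle\theta,s\rangle>b\}$ are the positivity sets of a $d$-dimensional affine space of functions, so they have VC dimension at most $d$. By Haussler (1995), a subfamily that is $\eta$-separated in $L^1$ of a probability measure has at most $C\eta^{-d}$ members, for $\eta\in(0,1]$. We apply this to $(\nu+\nu_0)/2$ and note that $\nu_0(T_s\triangle T_{s'})=c\|s-s'\|$. This gives at most $C\eta^{-d}$ centers, and for each $s\in A$ a center $\bar s$ with
$$\nu(T_s\triangle T_{\bar s})\le2\eta,\qquad\|s-\bar s\|\le C\eta .$$

The matrix with entries $(\langle\theta,s\rangle-b)\mathbf 1_{T_{\bar s}}(\theta,b)-(-b)_+$ has rank at most $C\eta^{-d}$, since its rows are affine in $s$ on each cell $\{s:\bar s=\text{const}\}$. It differs from $f_{\theta,b}(s)$ only if $(\theta,b)\in T_s\triangle T_{\bar s}$, and then by at most $\|s-\bar s\|$. By the Eckart–Young theorem,
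$$\sum_{i>C\eta^{-d}}\sigma_i^2\le C\eta^3\qquad\text{for all }\eta\in(0,1].$$
Hence $\sigma_i\le Ci^{-1/2-3/(2d)}$. For $d\ge4$, summing over $i\le n$ gives $\sum_i\sigma_i\le Cn^{1/2-3/(2d)}$. □
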